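# Which Tasks Can Task Vectors *Provably* Merge? Exact Margins and Sharp Capacity for Nonlinear Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Task arithmetic builds a multi-task model by adding fine-tuning updates, called task vectors, to a common initial model. For a one-layer nonlinear Transformer trained by SGD, Li et al. (2025) gave a sufficient condition for merging two tasks with nonnegative correlation. For the same architecture and algorithm, we determine the output of the merged model, up to a vanishing error, for any fixed number of tasks, any correlations, and coefficients of either sign. It follows that task addition reaches zero generalization error if and only if the origin lies outside the convex hull of the discriminative patterns. In particular, two contradictory tasks can be merged unless they are exactly opposite. Logarithmic width and logarithmically many samples suffice. When every input contains a confusion token, negative coefficients can reverse the attention and overcome the convex-hull obstruction. For random patterns in dimension $d_0$, the number of mergeable tasks then has a sharp threshold at $2d_0$ for nonnegative coefficients and at $d_0^2$ for signed coefficients.

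## 1 Introduction

A task vector is the change in a model's weights caused by fine-tuning on one task. Ilharco et al. (2023) observed that sums of task vectors often solve several tasks at once, and that subtracting a task vector can remove a skill. The method needs no joint training. Its success is hard to explain, because the network is nonlinear in the weights being added.

Li et al. (2025) studied this problem for a one-layer softmax Transformer on binary tasks, each defined by a discriminative pattern among $M$ irrelevant ones. Their main theorem concerns two tasks with pattern correlation $\alpha\ge0$, merged with coefficients $(1,\lambda)$. It states that $\lambda\ge1-\alpha+\beta_0$ gives hinge losses at most $\Theta(\epsilon)+|\lambda|\beta_0$ and $\Theta(\epsilon)$, where $\beta_0$ is a step-size term plus $\Theta(\epsilon\sqrt M)$. It requires width $\Omega(M^2\log M)$ and batch size $\Omega(\epsilon^{-2}\log M)$. For $\alpha<0$, they find no suitable coefficient. This leaves the following question:

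> *Exactly which collections of tasks can be merged by task arithmetic, and how large can such a collection be?*

### 1.1 Major Contributions

1. **A formula for the merged model.** We compute the margin of the merged Transformer on every test input, simultaneously for all coefficients (Theorem 1). The proof starts from random initialization and trains both the attention and the MLP weights.

2. **A necessary and sufficient condition for task addition.** Nonnegative coefficients merge $K$ tasks exactly when the convex hull of their patterns misses the origin (Theorem 2). For two tasks, this extends $\alpha\ge0$ to the optimal range $\alpha>-1$. The hinge loss is exactly zero, with width and sample size $O(\log M)$.

3. **Sharp capacity thresholds.** When confusion tokens are present, signed coefficients merge every family whose patterns have linearly independent outer products (Theorem 3). For random patterns in dimension $d_0$, they raise the capacity from $(2+o(1))d_0$ to $(1+o(1))d_0^2$ (Theorem 4).

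Our constants depend on the number of tasks, the sequence length, the initialization scale, and the training time. Remark 1 compares our hypotheses with those of Li et al. (2025).

### 1.2 Related Works

**Theory of task vectors.** The closest work is Li et al. (2025), from which we take the learning problem. It builds on Li et al. (2023), and Zhang et al. (2025) use it to study pruning. Ortiz-Jimenez et al. (2023) and Liu et al. (2026) analyze linearized networks. Zeng et al. (2025) assume nearly orthogonal task vectors, and Q. Li et al. (2026) prove upper bounds through algorithmic stability. These works do not characterize the families that a trained nonlinear Transformer can merge.

**Limits of model merging.** Wang et al. (2025) study saturation in the number of experts using Gaussian widths and a Gaussian model of the updates. Cao et al. (2026) explain merging failures by rate-distortion theory. Our thresholds are derived from the training dynamics.

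**Origins of the tools.** Describing SGD by a low-dimensional flow is a standard approach (Saad & Solla, 1995; Ben Arous et al., 2022). We handle the hinge by the usual monotonicity argument for subgradient flows (Brezis, 1973). The shortest vector in a convex hull is also used in multi-objective descent (Désidéri, 2012). Our capacity proof relies on the counting theorem of Wendel (1962) and Cover (1965).

## 2 Task Vector: Definition and Observations

### 2.1 Preliminaries

Let $\Psi^{(0)}$ be the initial model and $\Psi_k^*$ the result of fine-tuning it on task $\mathcal T_k$, for $k\in[K]$.

**Definition 1** (Task vector). The task vector of $\mathcal T_k$ is $\Delta\Psi_k=\Psi_k^*-\Psi^{(0)}$. For $\lambda\in\mathbb R^K$, the merged model is $\Psi_\lambda=\Psi^{(0)}+\sum_k\lambda_k\Delta\Psi_k$.

The **generalization error** on $\mathcal T_j$ is the expected hinge loss $\mathbb E_{(X,y)\sim\mathcal D_j}(1-yf(X;\Psi_\lambda))_+$.

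### 2.2 Two Observations

First, the negative conclusion of Li et al. (2025) for contradictory tasks fixes one coefficient at $1$. Contradictory task vectors partly cancel, but what remains can be rescaled.

> **(Q1)** *When can some nonnegative coefficients compensate for the conflicts among the tasks?*

Second, a negative coefficient can reverse the sign of the MLP. It can also make tokens attend to their opposites. Together, the two reversals could give the correct label.

> **(Q2)** *Can signed coefficients merge tasks that addition cannot, and how many?*

## 3 An Exact Analysis of Task Vectors

Section 3.1 summarizes the findings, and Section 3.2 specifies the setting. Sections 3.3–3.5 state the results. Section 3.6 outlines the proofs, which are given in the appendices.

### 3.1 Main Theoretical Insights

**P1. Two Gram matrices determine the merged model.** The MLP responds to task correlations, while the attention responds to their squares.

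**P2. Addition fails only under complete cancellation.** Negative correlations can be compensated unless some convex combination of the patterns vanishes.

**P3. Attention makes the capacity quadratic.** A task can be solved whenever its MLP gain and its attention logit have the same sign, even if both are negative.

### 3.2 Problem Formulation

For $X=(x_1,\dots,x_P)\in\mathbb R^{d\times P}$, the **learning model** is

$$
f(X;\Psi)=\frac1P\sum_{l=1}^Pa_{(l)}^\top\mathrm{Relu}(Vz_l),\qquad
z_l=\sum_{l'}\pi_{l'l}x_{l'},\qquad
\pi_{l'l}=\frac{e^{x_{l'}^\top Wx_l}}{\sum_{l''}e^{x_{l''}^\top Wx_l}}.
$$

The trainable matrices are $V\in\mathbb R^{m\times d}$ and $W\in\mathbb R^{d\times d}$. Their initial entries are independent $\mathcal N(0,\sigma^2/m)$ variables, with $\sigma\in(0,1]$.

The output weights $a_{(l),i}=s_{li}/\sqrt m$ are frozen. The $s_{li}$ are uniform signs, independent across neurons $i$ and of the other weights. They may be shared across positions $l$, in which case we put $\omega=1$, or independent across positions, in which case $\omega=1/P$.

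**Fine-tuning algorithm.** Each task is trained from $\Psi^{(0)}$ by SGD on the hinge loss, with step size $\eta$, fresh batches of size $B$, and $T$ steps. We write $\tau=\eta T$ and take $\mathrm{Relu}'(x)=\mathbb 1[x\ge0]$.

**Definition 2** (Data). Let $v_1,\dots,v_M$ be orthonormal. Let the patterns $\mu_1,\dots,\mu_K$ be unit vectors orthogonal to all of them. A *type* is a pair $(p,n)$ of multiples of $1/P$ with $p>n\ge0$ and $r:=1-p-n>0$. Fix any distribution $\nu$ on types. A sample from $\mathcal D_k$ is drawn as follows.

- Draw a uniform label $y\in\{\pm1\}$ and, independently, a type $(p,n)\sim\nu$.
- Take $pP$ *label-relevant* tokens $y\mu_k$, $nP$ *confusion* tokens $-y\mu_k$, and $rP$ independent uniform draws from $\{v_1,\dots,v_M\}$. Arrange them in uniformly random order.

From now on, only types in the support of $\nu$ are considered. Let $\gamma\ge1/P$ be the smallest value of $p-n$ among them. Define the $K\times K$ matrices

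$$G_{jk}=\mu_j^\top\mu_k,\qquad H_{jk}=(\mu_j^\top\mu_k)^2.$$

**Remark 1.** The architecture, loss, and algorithm are those of Li et al. (2025). Their data definition fixes only average token fractions, and Definition 2 completes it to a distribution, with $\delta_*=\mathbb Ep$ and $\delta_\#=\mathbb En$. Their statement is uniform in $P$, in $\sigma\le1$, and in all sufficiently long training times. Ours allows any fixed $P,\sigma,\tau$, but is not uniform in them. We use none of their lemmas.

### 3.3 What does the merged model compute?

Suppose that $W=q\mu\mu^\top$, where $\mu$ is the pattern of the input. Separating the three kinds of queries shows that $P^{-1}\sum_ly\mu^\top z_l$ equals

$$
h(q;p,n)=p\,\frac{pe^q-ne^{-q}}{pe^q+ne^{-q}+r}+n\,\frac{pe^{-q}-ne^q}{pe^{-q}+ne^q+r}+r(p-n).\tag{1}
$$

We usually omit the type from the notation. Let $\mathsf S(x)$ be $\{1\}$, $[0,1]$, or $\{0\}$ according as $x<1$, $x=1$, or $x>1$. Consider the planar flow

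$$
\dot c=\frac\omega4\,\mathbb E_\nu[\chi h(q)],\qquad
\dot q=c\,\mathbb E_\nu[\chi h'(q)],\qquad
\chi(t;p,n)\in\mathsf S\big(c\,h(q;p,n)\big),\tag{2}
$$

started at $c=q=0$. By Lemma 2, it has a unique solution, whose values $c_\tau,q_\tau$ at time $\tau$ are positive. Define the *limit margin* and the *limit error* by

$$
\Gamma_j(\lambda;p,n)=c_\tau(G\lambda)_j\;h\big(q_\tau(H\lambda)_j;p,n\big),\qquad
L_j(\lambda)=\mathbb E_\nu(1-\Gamma_j)_+.
$$

**Theorem 1** (Margin of the merged model). *There is $C=C(K,P,\sigma,\tau)$ such that the following holds. Put*

$$\iota=\eta\Big(1+\frac{\log M}B\Big)+\frac1M+\frac{\log M}m,\qquad\beta=C\iota^{1/9}.$$

*With probability at least $1-\beta$ over initialization and training, for all $\lambda\in\mathbb R^K$, all $j\in[K]$, and all $(X,y)$ in the support of $\mathcal D_j$,*

$$\big|yf(X;\Psi_\lambda)-\Gamma_j(\lambda;p,n)\big|\le(1+\|\lambda\|_1)^2\beta,$$

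*where $(p,n)$ is the type of $X$. In particular, the generalization error on $\mathcal T_j$ is within $(1+\|\lambda\|_1)^2\beta$ of $L_j(\lambda)$.*

**Remark 2.** Theorem 1 covers negation, since $\lambda$ may have either sign. It covers an out-of-domain task by listing that task with coefficient zero. To make $\beta$ a prescribed small constant, it suffices to take $M$ large, $\eta$ a small constant, $B=\lceil\log M\rceil$, and $m$ a large multiple of $\log M$. Each task then uses $O(\log M)$ samples.

**Definition 3.** The tasks are *mergeable over* $\Lambda\subset\mathbb R^K$ if some $\lambda\in\Lambda$ has $\Gamma_j\ge2$ for all tasks and types. They are *unmergeable over* $\Lambda$ if $\max_jL_j(\lambda)\ge P^{-2}$ for every $\lambda\in\Lambda$.

Neither notion depends on $m,M,B$, or on $\eta$ at fixed $\tau$. On the event of Theorem 1, both transfer to the trained network. In the mergeable case, $\Psi_\lambda$ has **exactly zero** generalization error on every task once $(1+\|\lambda\|_1)^2\beta\le1$. In the unmergeable case, every $\lambda\in\Lambda$ with $(1+\|\lambda\|_1)^2\beta\le P^{-2}/2$ has error at least $P^{-2}/2$ on some task.

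### 3.4 When does task addition succeed?

Let $\rho$ be the distance from the origin to $\mathrm{conv}\{\mu_1,\dots,\mu_K\}$. Let $w$ be a probability vector with $\|\sum_kw_k\mu_k\|=\rho$.

**Theorem 2** (Characterization of task addition).

*(A) If $\rho>0$, the tasks are mergeable over $\mathbb R_+^K$, with $\lambda=2w/(c_\tau\gamma\rho^2)$.*

*(B) If $\rho=0$, they are unmergeable over $\mathbb R_+^K$. In fact, $\max_jL_j(\lambda)\ge1$ for every $\lambda\ge0$.*

*(C) If all correlations are nonnegative, then every $\lambda\ge0$ with $\min_j(H\lambda)_j\ge1$ does at least as well as separate fine-tuning:*

$$\max_jL_j(\lambda)\le\mathbb E_\nu\big(1-c_\tau h(q_\tau)\big)_+\le\frac4{\omega\gamma^2\tau}.$$

**Remark 3.** For two tasks with correlation $\alpha$, we have $\rho^2=(1+\alpha)/2$. Thus $\lambda_1=\lambda_2=2/(c_\tau\gamma(1+\alpha))$ works for every $\alpha>-1$. At $\alpha=-1$, the tasks give opposite labels to the same inputs, so no predictor solves both. Even with $\lambda_1=1$ and $-1<\alpha<0$, every $\lambda_2\in(|\alpha|,1/|\alpha|)$ gives positive limit margins, and hence zero classification error for small $\beta$.

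**Remark 4.** For $\alpha\ge0$ and $\lambda_1=1$, part (C) gives the condition $\lambda_2\ge1-\alpha^2$. The smaller threshold $1-\alpha+o(1)$ stated by Li et al. (2025) does not suffice for vanishing hinge loss in our setting. Take a single type with $n=0$, $\tau\ge4/(\omega\gamma^2)$, and $0<\alpha<1$. Lemmas 1 and 2 give

$$L_2(1,1-\alpha)=1-\frac{h\big((1-\alpha+\alpha^2)q_\tau\big)}{h(q_\tau)}>0.$$

The reason is that fine-tuning stops before the attention saturates.

### 3.5 How many tasks can be merged with signed coefficients?

**Theorem 3** (Merging beyond the convex-hull condition). *Suppose that every type has $n>0$. If $\mu_1\mu_1^\top,\dots,\mu_K\mu_K^\top$ are linearly independent, then the tasks are mergeable over $\mathbb R^K$.*

**Remark 5.** Three coplanar patterns at angles of $120^\circ$ have $\rho=0$, so addition fails. For $\lambda=t(-1,1,1)$, however, $G\lambda=t(-2,1,1)$ and $H\lambda=t(-\frac12,1,1)$. All three limit margins tend to $+\infty$ with $t$. Confusion tokens are necessary for this effect. If some type has $n=0$, then $h>0$ for that type, so mergeability forces $G\lambda>0$ and therefore $\rho>0$.

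**Remark 6.** The same mechanism limits unlearning. For two orthogonal tasks and $n>0$, the limit margin on the second is $c_\tau\lambda_2h(q_\tau\lambda_2)$, which tends to $+\infty$ as $\lambda_2\to-\infty$. Sufficiently strong negation restores the task.

**Theorem 4** (Sharp capacity). *Suppose that every type has $n>0$. Draw the $K$ patterns independently and uniformly from the unit sphere of a $d_0$-dimensional subspace. Fix $\epsilon\in(0,1)$. Each statement below holds with probability tending to one as $d_0\to\infty$.*

*(A) Over $\mathbb R_+^K$, the tasks are mergeable if $K\le(2-\epsilon)d_0$ and unmergeable if $K\ge(2+\epsilon)d_0$.*

*(B) Over $\mathbb R^K$, the tasks are mergeable if $K\le(1-\epsilon)d_0^2$ and unmergeable if $K\ge(1+\epsilon)d_0^2$.*

The probability here is over the patterns. For each drawn family, Theorem 1 transfers the conclusion to the trained network when $\iota$ is small enough.

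### 3.6 Proof Sketch and Technical Novelty

The main step is Lemma 6, which shows that SGD follows (2). Each irrelevant token is rare, so its weights move little. Their initial values act as a nearly symmetric random bias in each neuron. After averaging over the label, each ReLU is therefore active about half of the time, whatever its initial weight on the pattern. As a result, the MLP updates of all tasks have the same profile across neurons, and they combine through $G$. The attention updates combine through $H$.

**Technical Novelty.** Earlier analyses of this model bound the growth of a subset of "lucky" neurons. We obtain a two-sided estimate for the entire update, which is needed when task vectors nearly cancel. The other new ingredient is the sign change of $h$. It makes the decision depend on the product of a linear form and a quadratic form in the pattern, which leads to Theorems 3 and 4.

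## 4 Conclusions

We determined the margin of a one-layer nonlinear Transformer after task arithmetic. The formula gives an exact criterion for task addition and shows that signed coefficients raise the capacity from linear to quadratic in the pattern dimension. The results are theoretical, and we report no experiments. It remains open to make them uniform in the sequence length and initialization scale, and to determine whether attention reversal occurs in deep pre-trained models.

## Appendix A. Preliminaries of Theory

The letter $C$ denotes constants depending only on $K,P,\sigma,\tau$. We assume $\iota\le1/4$, since Theorem 1 is otherwise trivial.

Put $U=\sqrt m\,V$, with rows $U_i$, and write a model as $(U,W)$. The initial model is $(U^0,W^0)$. For $u\in\mathbb R^m$, let $\|u\|_m^2=m^{-1}\sum_iu_i^2$. Put $\bar s_i=P^{-1}\sum_ls_{li}$, so that $\mathbb E[s_{li}\bar s_i]=\omega$.

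Besides elementary tail bounds, we use three published results.

**(F1)** (Massart, 1990.) The Kolmogorov distance between a law on $\mathbb R$ and the empirical law of $M$ independent samples exceeds $x$ with probability at most $2e^{-2Mx^2}$.

**(F2)** (Ledoux & Talagrand, 1991.) Let $\varepsilon_i$ be independent uniform signs. For i.i.d. $Y_i$ and a class of integrable functions $g$, we have $\mathbb E\sup_g|\sum_i(g(Y_i)-\mathbb Eg)|\le2\,\mathbb E\sup_g|\sum_i\varepsilon_ig(Y_i)|$. Composing the class with a 1-Lipschitz function that vanishes at zero multiplies the last expectation by at most $2$.

**(F3)** (Wendel, 1962; Cover, 1965.) Take $K$ vectors in $\mathbb R^N$, any $\min(K,N)$ of which are linearly independent. The number of sign vectors in $\{\pm1\}^K$ that linear forms take on them is

$$2\sum_{i<N}\binom{K-1}i=2^K\Pr\big[\mathrm{Bin}(K-1,\tfrac12)<N\big].$$

**Lemma 1** (Attention response). *For every type:*

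*(a) $|h|\le1$, $|h'|\le1$, and $h'(0)>0$.*

*(b) On $[0,\infty)$, $h\ge p-n$ and $q\mapsto qh(q)$ is increasing.*

*(c) If $n>0$, there is $q_0<0$ with $\operatorname{sign}h(q)=\operatorname{sign}(q-q_0)$, and $h(q)\to-(p^2-n^2)$ as $q\to-\infty$. If $n=0$, then $h$ is positive and strictly increasing.*

**Lemma 2** (Reduced flow). *System (2) has a unique absolutely continuous solution. It satisfies*

$$q_\tau>0,\qquad c_\tau\ge\min\{1,\omega\gamma\tau/4\},\qquad\mathbb E_\nu(1-c_\tau h(q_\tau))_+\le4/(\omega\gamma^2\tau).$$

*If there is a single type and $\tau\ge4/(\omega\gamma^2)$, then $c_\tau h(q_\tau)=1$.*

Let $\mathcal S=\{\mu_1,\dots,\mu_K,v_1,\dots,v_M\}$. Let $\Omega$ be the event that

$$\|U^0x\|_m\le2\quad\text{and}\quad|x^\top W^0x'|\le3\sqrt{\log M/m}\qquad\text{for all }x,x'\in\mathcal S.$$

Let $\kappa_i$ be the Kolmogorov distance between $\mathcal N(0,\sigma^2)$ and the empirical law of $U_i^0v_1,\dots,U_i^0v_M$. Put $\kappa=\|(\kappa_i)_i\|_m$.

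**Lemma 3** (Initialization). *We have $\Pr(\Omega^c)\le C/M$ and $\mathbb E\kappa^2\le1/M$. Moreover, there is a function $\Xi$ of the initialization, with $\mathbb E\Xi\le C\iota^{1/2}$, such that for all $A,Q\in\mathbb R$, all $j$, and all samples $(X,y)$ of task $j$,*

$$\Big|yf\Big(X;\,U^0+\tfrac{2A}\omega\bar s\mu_j^\top,\;Q\mu_j\mu_j^\top\Big)-Ah(Q)\Big|\le\Big(1+\tfrac{2|A|}\omega\Big)\Xi.$$

**Lemma 4** (Perturbation). *Suppose that, for all tokens $x,x'$ of $X$,*

$$\|(U-\hat U)x\|_m\le\varepsilon,\qquad|x^\top(W-\hat W)x'|\le\varepsilon,\qquad\|\hat Ux\|_m\le L.$$

*Then, for each query, the attention weights of the two models differ by at most $2\varepsilon$ in $\ell_1$. Both $\|Uz_l-\hat U\hat z_l\|_m$ and $|f(X;U,W)-f(X;\hat U,\hat W)|$ are at most $(1+2L)\varepsilon$.*

The last two lemmas concern fine-tuning on one task, with pattern $\mu$. After $b\le T$ steps, let $\Delta U,\Delta W$ be the accumulated updates. For $v\in\{v_1,\dots,v_M\}$, let $N_b(v)$ be $\eta/B$ times the number of samples used so far that contain $v$.

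**Lemma 5** (Irrelevant tokens). *The rows of $\Delta U$ and the rows and columns of $\Delta W$ lie in $\mathrm{span}(\mu,v_1,\dots,v_M)$. On $\Omega$,*

$$\|\Delta U_i\|\le\tau,\quad\|\Delta W\|\le C,\quad|\Delta U_iv|\le N_b(v),\quad\|\Delta Wv\|+\|\Delta W^\top v\|\le CN_b(v).$$

*Also, $\sum_vN_b(v)\le P\tau$. With probability at least $1-1/M$, we have $\max_vN_T(v)\le C\iota$.*

**Lemma 6** (SGD follows the flow). *After $T$ steps,*

$$\mathbb E\Big[\mathbb 1_\Omega\Big(\big\|\Delta U\mu-\tfrac{2c_\tau}\omega\bar s\big\|_m^2+(\mu^\top\Delta W\mu-q_\tau)^2\Big)\Big]\le C\iota^{1/3}.$$

## Appendix B. Proof of Main Theorems

### B.1 Proof of Theorem 1

By Lemmas 3, 5, and 6 and Markov's inequality, the following hold together with probability at least $1-C\iota^{1/9}$:

- $\Omega$ occurs and $\Xi\le\iota^{1/9}$;
- for every task, $\max_vN_T(v)\le C\iota$ and the squared error in Lemma 6 is at most $\iota^{2/9}$.

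Work on this event, and fix $j$ and $\lambda$. The projection of $\mu_j$ onto $\mathrm{span}(\mu_k,v_1,\dots,v_M)$ is $G_{jk}\mu_k$. By Lemma 5, the updates of task $k$ therefore satisfy

$$\Delta U^{k}\mu_j=G_{jk}\,\Delta U^k\mu_k,\qquad\mu_j^\top\Delta W^k\mu_j=H_{jk}\,\mu_k^\top\Delta W^k\mu_k.\tag{3}$$

Put $A=c_\tau(G\lambda)_j$ and $Q=q_\tau(H\lambda)_j$. Compare $\Psi_\lambda$ with $(U^0+\frac{2A}\omega\bar s\mu_j^\top,\,Q\mu_j\mu_j^\top)$. On every input of task $j$, the hypotheses of Lemma 4 hold with

$$\varepsilon=C(1+\|\lambda\|_1)\iota^{1/9},\qquad L=C(1+\|\lambda\|_1).$$

Indeed, terms involving only $\pm\mu_j$ are controlled by (3) and the error bound above. Terms involving an irrelevant token are controlled by Lemma 5, and the contribution of $W^0$ by $\Omega$. Lemmas 4 and 3 now give

$$|yf(X;\Psi_\lambda)-Ah(Q)|\le C(1+\|\lambda\|_1)^2\iota^{1/9}.$$

The claim about the generalization error follows because the hinge loss is 1-Lipschitz. ∎

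### B.2 Proof of Theorem 2

For $\lambda\ge0$, we have $H\lambda\ge0$. Hence $h(q_\tau(H\lambda)_j)\ge\gamma$ by Lemma 1(b).

(A) The point $\bar\mu=\sum_kw_k\mu_k$ is the projection of the origin onto the convex hull. Thus $\bar\mu^\top(\mu_j-\bar\mu)\ge0$, which says that $(Gw)_j\ge\rho^2$. The stated $\lambda$ gives $\Gamma_j\ge2$.

(B) If $\rho=0$, then $w^\top G\lambda=0$. So $(G\lambda)_j\le0$ for some $j$. For this task, $\Gamma_j\le0$ for every type, and $L_j\ge1$.

(C) Put $x=(H\lambda)_j\ge1$. Since $0\le G_{jk}\le1$, we have $(G\lambda)_j\ge x$. Lemma 1(b) gives $\Gamma_j\ge c_\tau xh(xq_\tau)\ge c_\tau h(q_\tau)$. Now apply Lemma 2. ∎

### B.3 Proof of Theorem 3

It suffices to find $x\in\mathbb R^K$ with

$$(Gx)_j(Hx)_j>0\qquad\text{for all }j.\tag{4}$$

Indeed, $\Gamma_j(tx)\to+\infty$ as $t\to\infty$. This follows from Lemma 1(b) when both factors are positive, and from Lemma 1(c) when both are negative. There are finitely many tasks and types, so one large $t$ works for all of them.

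Call $x$ *admissible* if, for each $j$, either $(Gx)_j(Hx)_j>0$ or $(Gx)_j=(Hx)_j=0$. Let $Z(x)$ be the set of indices of the second kind. The zero vector is admissible. Choose an admissible $x$ for which $Z=Z(x)$ is smallest, and suppose that $Z\ne\emptyset$.

The matrix $H$ is the Gram matrix of the $\mu_k\mu_k^\top$, so $H_{ZZ}$ is positive definite. The matrix $G_{ZZ}$ is positive semidefinite and nonzero. Hence $H_{ZZ}^{-1/2}G_{ZZ}H_{ZZ}^{-1/2}$ has an eigenvalue $\theta>0$. This yields a vector $x'\ne0$, supported on $Z$, with

$$(Gx')_j=\theta(Hx')_j\qquad\text{for all }j\in Z.$$

These numbers are not all zero, because $H_{ZZ}$ is invertible. For small $\varepsilon>0$, the vector $x+\varepsilon x'$ keeps the strict inequalities outside $Z$. It is therefore admissible and has a smaller zero set, a contradiction. So $Z=\emptyset$, and (4) holds. ∎

### B.4 Proof of Theorem 4

Identify the subspace with $\mathbb R^{d_0}$, where $d_0\ge2$, and put $N=d_0(d_0+1)/2$. Write $\mu_j=\varepsilon_j\tilde\mu_j$, where the $\tilde\mu_j$ are uniform on the sphere and the $\varepsilon_j$ are independent uniform signs.

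Let $\mathcal L,\mathcal Q\subset\{\pm1\}^K$ be the sets of sign vectors taken on $(\tilde\mu_j)_j$ by linear forms and by quadratic forms, respectively. A nonzero linear or quadratic form vanishes only on a null subset of the sphere. So (F3) applies almost surely to the $\tilde\mu_j$, and to the $\tilde\mu_j\tilde\mu_j^\top$ in the $N$-dimensional space of symmetric matrices. With $Y\sim\mathrm{Bin}(K-1,\frac12)$,

$$|\mathcal L|=2^K\Pr[Y<d_0]\le2K^{d_0},\qquad|\mathcal Q|=2^K\Pr[Y<N].$$

Given the $\tilde\mu_j$, the coordinatewise product $\varepsilon\ell$ is uniform on $\{\pm1\}^K$ for each $\ell\in\mathcal L$.

**Part (A).** By separation, $\rho>0$ if and only if $\varepsilon\in\mathcal L$. This has probability $\Pr[Y<d_0]$. The claim follows from Hoeffding's inequality and Theorem 2.

**Part (B), impossibility.** There are at most $P^2$ types, so we can fix one of probability at least $P^{-2}$. Let $q_0$ be its zero from Lemma 1(c). Suppose that $\max_jL_j(\lambda)<P^{-2}$ for some $\lambda$. Then $\Gamma_j>0$ for this type and every $j$. Put

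$$u=\sum_k\lambda_k\mu_k,\qquad S=q_\tau\sum_k\lambda_k\mu_k\mu_k^\top-q_0I.$$

By Lemma 1(c), $(u^\top\mu_j)(\mu_j^\top S\mu_j)>0$ for every $j$. Hence $\varepsilon\ell\in\mathcal Q$ for some $\ell\in\mathcal L$. This event has probability at most $2K^{d_0}\Pr[Y<N]$.

If $K\ge(1+\epsilon)d_0^2$ and $d_0$ is large, then $N\le(K-1)/(2+\epsilon)$. By Hoeffding's inequality, the bound is at most $2K^{\sqrt K}e^{-\Omega_\epsilon(K)}$, which tends to zero.

**Part (B), possibility.** If $K\le N$, Theorem 3 applies almost surely. Assume that $N<K\le(1-\epsilon)d_0^2$. A union bound and Hoeffding's inequality give

$$\Pr[\varepsilon\ell\notin\mathcal Q\text{ for some }\ell\in\mathcal L]\le2K^{d_0}\Pr[Y\ge N]\le2d_0^{2d_0}e^{-\epsilon^2N}\to0.\tag{5}$$

We next construct $\xi\in\mathbb R^K$ such that $H\xi=0$ and, almost surely, no coordinate of $G\xi$ vanishes. Fix a basis of the symmetric matrices. For $k\le N+1$, let $\xi_k$ be $(-1)^k$ times the determinant of the coordinate vectors of $(\mu_i\mu_i^\top)_{i\le N+1,\,i\ne k}$. Put $\xi_k=0$ for $k>N+1$. Cofactor expansion gives $\sum_k\xi_k\mu_k\mu_k^\top=0$, so $H\xi=0$. Almost surely, $\xi_k\ne0$ for all $k\le N+1$.

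Fix $j$, and choose $k\le N+1$ with $k\ne j$. Replacing $\mu_k$ by $-\mu_k$ preserves $\xi$ and changes $(G\xi)_j$ by $-2\xi_kG_{jk}$, which is almost surely nonzero. So $(G\xi)_j$ is a real-analytic function on a connected product of spheres that is not identically zero. It is therefore nonzero almost surely.

Now $(G\xi)_j=\varepsilon_j\tilde\mu_j^\top\sum_k\xi_k\mu_k$, so $\operatorname{sign}(G\xi)=\varepsilon\ell$ for some $\ell\in\mathcal L$. Outside the event in (5), there is a symmetric $S$ with $\operatorname{sign}(\mu_j^\top S\mu_j)=\operatorname{sign}(G\xi)_j$ for all $j$. The outer products span the symmetric matrices, so $S=\sum_kx_k\mu_k\mu_k^\top$ for some $x$.

For every $t$, the vector $H(x+t\xi)=Hx$ has the signs of $G\xi$. For large $t$, so does $G(x+t\xi)$. Thus $x+t\xi$ satisfies (4), and the tasks are mergeable. ∎

## Appendix C. Proof of Key Lemmas

### C.1 Proof of Lemma 1

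The function $h$ is an average of means of $\{0,\pm1\}$-valued variables under the attention weights. The derivative of each mean is zero or, up to sign, the corresponding variance. Hence $|h|,|h'|\le1$.

Write $E=e^q$ and $s=p+n$. Putting the two fractions in (1) over a common denominator gives $h=(p-n)\psi$, where $\psi=r+\mathsf N/\mathsf D$ and

$$\mathsf N=pn(E^2-E^{-2})+s(s+rE),\qquad\mathsf D=pn(E-E^{-1})^2+(s+rE)(s+r/E).$$

Expanding,

$$\mathsf D=pn(E^2+E^{-2})+p^2+n^2+r^2+rs(E+E^{-1}),\qquad\mathsf N-\mathsf D=2pn(1-E^{-2})-r^2-rs/E.$$

At $q=0$, we have $\mathsf D=1$ and $\mathsf D'=0$. So $\psi'(0)=4pn+rs>0$, which completes (a).

Let $q\ge0$. Then $E^2-E^{-2}\ge(E-E^{-1})^2$ and $s+r/E\le1$. Hence $\mathsf N\ge s\mathsf D$, and $\psi\ge1$. Next, $\mathsf N-\mathsf D$ is increasing and at most $2pn$, while $0\le\mathsf D'\le2\mathsf D$ and $\mathsf D\ge4pn\cosh^2q$. Therefore

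$$\psi'=\frac{(\mathsf N-\mathsf D)'}{\mathsf D}-\frac{(\mathsf N-\mathsf D)\mathsf D'}{\mathsf D^2}\ge-\frac{4pn}{\mathsf D}\ge-\frac1{\cosh^2q}.$$

So $(q\psi)'\ge1-q/\cosh^2q>0$, which proves (b).

If $n>0$, then $E^2(r\mathsf D+\mathsf N)$ is a polynomial in $E$ with constant term $-pns$ and all other coefficients positive. It thus has exactly one positive root, at which it changes sign. The root is below $1$, since $h(0)>0$. As $E\to0$, we have $\psi\to r-1=-s$. If $n=0$, then $\psi=r+s/(s+r/E)$, which is positive and strictly increasing. ∎

### C.2 Proof of Lemma 2

**Existence.** By Lemma 1(a), the Euler polygons of (2) are uniformly Lipschitz on $[0,\tau]$. Along a subsequence, they converge uniformly and their selections $\chi$ converge weak-$*$. Near a time at which the limiting value of $ch(q)$ differs from $1$, the selections for that type are eventually constant. So the limit solves (2) almost everywhere.

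**Uniqueness.** The map $\mathsf S$ is monotone:

$$(\chi-\tilde\chi)(x-\tilde x)\le0\qquad\text{for }\chi\in\mathsf S(x),\ \tilde\chi\in\mathsf S(\tilde x).\tag{6}$$

For two solutions, put $\mathcal E=\frac2\omega(c-\tilde c)^2+\frac12(q-\tilde q)^2$. Taylor's formula and (6) give

$$\dot{\mathcal E}=\mathbb E_\nu\big[(\chi-\tilde\chi)(ch(q)-\tilde ch(\tilde q))\big]+O(\mathcal E)\le C\mathcal E.$$

Hence $\mathcal E=0$.

**Positivity.** Choose $q_1>0$ such that $h,h'>0$ on $[-q_1,q_1]$ for all types. At small times $\chi=1$, so $c$ and $q$ become positive. While $q\ge0$, the function $c$ is nondecreasing. While $0\le q\le q_1$, the function $q$ is also nondecreasing. So $q$ never returns to zero. As long as $c<1$, we have $\chi=1$ and $\dot c\ge\omega\gamma/4$. This gives the bound on $c_\tau$.

**Loss.** Let $R(t)=\mathbb E_\nu(1-ch(q))_+$. An absolutely continuous function has derivative zero almost everywhere on each level set. The chain rule therefore gives $\dot R=-\frac4\omega\dot c^2-\dot q^2\le0$ almost everywhere. Also $R\le\mathbb E_\nu\chi$, since $ch(q)\ge0$. If $R(\tau)>0$, then $c_\tau<1/\gamma$, and so

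$$\frac1\gamma>c_\tau\ge\frac{\omega\gamma}4\int_0^\tau\mathbb E_\nu\chi\,dt\ge\frac{\omega\gamma\tau}4R(\tau).$$

This proves the loss bound. For a single type, $R(\tau)>0$ forces $\chi=1$ on $[0,\tau]$, and then the display gives $\tau<4/(\omega\gamma^2)$. Finally, for a single type the flow is at rest wherever $ch(q)>1$, so $ch(q)$ never exceeds $1$. ∎

### C.3 Proof of Lemma 3

For unit vectors $x,x'$, Gaussian tail bounds give

$$\Pr[\|U^0x\|_m>2]\le e^{-m/2},\qquad\Pr\big[|x^\top W^0x'|>3\sqrt{\log M/m}\big]\le2M^{-9/2}.$$

Since $m\ge4\log M$, a union bound gives $\Pr(\Omega^c)\le C/M$. Integrating (F1) gives $\mathbb E\kappa_i^2\le1/M$.

Let $Y_i=(\bar s_i,(U_i^0x)_{x\in\mathcal S})$, and index its first coordinate by $0$. The law of $(s_{li},Y_i)$ is invariant under negation. Since $\mathrm{Relu}(x)=(x+|x|)/2$, for every vector $w$ we get

$$\mathbb E[s_{li}\mathrm{Relu}(w^\top Y_i)]=\tfrac12\mathbb E[s_{li}w^\top Y_i]=\omega w_0/2.$$

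Define

$$\Xi=\max_l\sup_{\|w\|_1\le1}\Big|\frac1m\sum_is_{li}\mathrm{Relu}(w^\top Y_i)-\frac{\omega w_0}2\Big|.$$

Apply (F2) for each $l$, absorbing $s_{li}$ into the symmetrizing signs. This gives $\mathbb E\Xi\le4P\,\mathbb E\|m^{-1}\sum_i\varepsilon_iY_i\|_\infty$. There are at most $M+K+1$ coordinates, each sub-Gaussian with variance proxy $1/m$. So $\mathbb E\Xi\le C\sqrt{\log M/m}$.

In the model of the lemma, the preactivation of neuron $i$ at query $l$ is $w^\top Y_i$, where $w$ does not depend on $i$, $w_0=2A\mu_j^\top z_l/\omega$, and $\|w\|_1\le1+2|A|/\omega$. Use the homogeneity of Relu, average over $l$, and apply (1). ∎

### C.4 Proof of Lemma 4

The derivative of softmax in direction $\delta$ has entries $\pi_l(\delta_l-\sum_{l'}\pi_{l'}\delta_{l'})$. Its $\ell_1$ norm is at most $2\|\delta\|_\infty$, which proves the first claim. The second follows from

$$Uz_l-\hat U\hat z_l=\sum_{l'}\pi_{l'l}(U-\hat U)x_{l'}+\sum_{l'}(\pi_{l'l}-\hat\pi_{l'l})\hat Ux_{l'}.$$

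The bound on the outputs follows because $f=(Pm)^{-1}\sum_{l,i}s_{li}\mathrm{Relu}(U_iz_l)$. ∎

### C.5 Proof of Lemma 5

Let $I_{li}=\mathbb 1[U_iz_l\ge0]$. A sample $(X,y)$ changes $U_i$ and $W$ by $\eta\chi y/B$ times, respectively,

$$\frac1P\sum_ls_{li}I_{li}z_l^\top\qquad\text{and}\qquad\frac1{Pm}\sum_{l,i}s_{li}I_{li}\sum_{l'}\pi_{l'l}(U_ix_{l'})(x_{l'}-z_l)x_l^\top,\tag{7}$$

where $\chi\in\mathsf S(yf)$.

The first expression has norm at most $1$. So $\|\Delta U_i\|\le\tau$, and on $\Omega$ we have $\|Ux\|_m\le2+\tau$ for every token $x$. The second expression then has norm at most $2(2+\tau)$. The first expression, and the rows and columns of the second, lie in the span of the tokens of $X$. In particular, they are orthogonal to every $v$ absent from $X$. This proves the claims about the updates.

Each sample has $P$ tokens, so $\sum_vN_b(v)\le P\tau$. Each of the $BT$ independent samples contains a given $v$ with probability at most $P/M$. By the exponential Markov inequality, their number exceeds $2BTP/M+2\log M$ with probability at most $M^{-2}$. After a union bound,

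$$\max_vN_T(v)\le2P\tau/M+2\eta\log M/B\le C\iota$$

with probability at least $1-1/M$. ∎

### C.6 Proof of Lemma 6

**Setup.** Equip $\mathbb R^m\times\mathbb R$ with the norm $\|(u,q)\|^2=\|u\|_m^2+q^2$ and its inner product. Put

$$\theta_b=(\Delta U\mu,\ \mu^\top\Delta W\mu),\qquad\theta_b^*=\big(\tfrac2\omega c(\eta b)\bar s,\ q(\eta b)\big),\qquad e_b=\theta_b-\theta_b^*,$$

where the updates are taken after $b$ steps. On $\Omega$, every coordinate of $\theta_b$ and $\theta_b^*$ is bounded by $C$.

Fix $b<T$ and drop it from the notation. Write $e_i$ and $e_q$ for the coordinates of $e$, and $c^*,q^*$ for the flow at time $\eta b$. The symbol $\mathbb E_X$ denotes expectation over a fresh sample, given the past. Estimates conditional on the past are made on $\Omega$.

For an input $X$, put

$$o_l=\mu^\top x_l,\qquad\bar o_l=\mu^\top z_l,\qquad\dot z_l=o_l\sum_{l'}\pi_{l'l}(o_{l'}-\bar o_l)x_{l'}.$$

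Thus $\dot z_l$ is the derivative of $z_l$ when $W$ moves in direction $\mu\mu^\top$. Define $D=(D^u,D^q)$ by

$$D_i^u=\frac1P\sum_ls_{li}I_{li}\bar o_l,\qquad D^q=\frac1{Pm}\sum_{l,i}s_{li}I_{li}U_i\dot z_l.$$

By (7), $\theta_{b+1}-\theta_b$ is $\eta$ times the batch average of $\chi yD$. Also $\|D\|\le C$.

For any $\theta=(u,q)$, let $F(\theta)$ and $D(\theta)$ be the values of $f$ and $D$ for the *projected model* $(U^0+u\mu^\top,\,q\mu\mu^\top)$. Its preactivations are $\phi_l(q)Z_{li}(\theta)$, where

$$\phi_l(q)=\Big(\sum_{l'}e^{qo_{l'}o_l}\Big)^{-1},\qquad\vartheta_l(q)=\sum_{l'}o_{l'}e^{qo_{l'}o_l},\qquad Z_{li}(\theta)=(g_i+u_i)\vartheta_l(q)+\zeta_i,$$

with $g_i=U_i^0\mu$ and $\zeta_i=\sum_{l:o_l=0}U_i^0x_l$. For bounded $q$, the functions $\phi_l,\vartheta_l$ and their first two derivatives are bounded by $C$, and $\phi_l\ge1/C$.

Call $(y,o_1,\dots,o_P)$ the *skeleton* of the sample. Given the past and the skeleton, $\zeta_i$ is a sum of $rP\ge1$ independent draws from the empirical law that defines $\kappa_i$. Kolmogorov distance is subadditive under convolution. So the conditional law of $\zeta_i$ is within $P\kappa_i$ of $\mathcal N(0,rP\sigma^2)$. In particular, for every interval $J$ determined by the past and the skeleton,

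$$\Pr\nolimits_X[\zeta_i\in J\mid\text{skeleton}]\le C(|J|+\kappa_i).\tag{8}$$

**Step 1: the trained model is close to its projection.** By Lemma 5, the two models satisfy Lemma 4 with $L=C$ and

$$\varepsilon(X)=C\Big(\sqrt{\log M/m}+\max_{v\text{ in }X}N_b(v)\Big).$$

Each $v$ occurs with probability at most $P/M$, and $\sum_vN_b(v)^2\le(P\tau)^2$. Hence $\mathbb E_X\varepsilon(X)^2\le C\iota$, and

$$\mathbb E_X|f-F(\theta)|\le C\iota^{1/2}.\tag{9}$$

Let $\delta(X)$ be the fraction of pairs $(l,i)$ at which the gates $I_{li}$ of the two models differ. Fix $x>0$. At such a pair, either the projected preactivation has absolute value at most $x$, or the two preactivations differ by more than $x$. By (8), Lemma 4, and Markov's inequality,

$$\mathbb E_X\delta(X)\le C(x+\kappa+\iota/x^2).$$

The numbers $\bar o_l$ and the coefficients of $\dot z_l$ are Lipschitz functions of the attention weights. So, between the two models, $\bar o_l$ changes by at most $C\varepsilon(X)$, and $U\dot z_l$ changes by at most $C\varepsilon(X)$ in $\|\cdot\|_m$. Both quantities are bounded by $C$. Applying Cauchy–Schwarz to the pairs with different gates gives $\|D-D(\theta)\|^2\le C(\varepsilon(X)^2+\delta(X))$. With $x=\iota^{1/3}$, we obtain

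$$\mathbb E_X\|D-D(\theta)\|^2\le C(\iota^{1/3}+\kappa).\tag{10}$$

**Step 2: the projected model is smooth on average.** Let $\tilde\theta=(\tilde u,\tilde q)$ lie on the segment from $\theta^*$ to $\theta$. With all functions evaluated at $\tilde\theta$,

$$\langle D(\tilde\theta),e\rangle=\frac1{Pm}\sum_{l,i}s_{li}\Big[\phi_l'e_q\mathrm{Relu}(Z_{li})+\phi_lI_{li}\big(e_i\vartheta_l+(g_i+\tilde u_i)\vartheta_l'e_q\big)\Big].$$

Put $w_i=|e_i|+(1+|g_i|)|e_q|$. Then $|Z_{li}(\tilde\theta)-Z_{li}(\theta^*)|\le Cw_i$. Between $\theta^*$ and $\tilde\theta$, the bracket therefore changes by at most

$$C\Big(e_q^2|Z_{li}(\theta^*)|+w_i^2+w_i\,\mathbb 1[I_{li}(\tilde\theta)\ne I_{li}(\theta^*)]\Big).$$

The gates differ only if $\zeta_i$ lies in an interval of length at most $Cw_i$ determined by the past and the skeleton. By (8), this has probability at most $C(w_i+\kappa_i)$. On $\Omega$, we have $\|w\|_m\le C\|e\|$ and $m^{-1}\sum_i|Z_{li}(\theta^*)|\le C$. Hence

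$$\mathbb E_X|\langle D(\tilde\theta)-D(\theta^*),e\rangle|\le C(\|e\|^2+\kappa^2).\tag{11}$$

The function $x\mapsto F(\theta^*+xe)$ is Lipschitz on $[0,1]$, with derivative $\langle D(\theta^*+xe),e\rangle$ almost everywhere. Integrating (11) gives

$$\mathbb E_X|F(\theta)-F(\theta^*)-\langle D(\theta^*),e\rangle|\le C(\|e\|^2+\kappa^2).\tag{12}$$

**Step 3: evaluation at $\theta^*$.** Define the following functions of the type:

$$\Gamma^*=c^*h(q^*),\qquad D^*=\big(\tfrac12h(q^*)\bar s,\ c^*h'(q^*)\big).$$

We claim that, in expectation over both the initialization and the sample,

$$\mathbb E|yF(\theta^*)-\Gamma^*|\le C\iota^{1/2},\qquad\mathbb E\big(yD^q(\theta^*)-c^*h'(q^*)\big)^2\le C/m.\tag{13}$$

The first bound follows from Lemma 3. For the second, fix the sample and let $U^*=U^0+\frac{2c^*}\omega\bar s\mu^\top$. Then $D^q(\theta^*)$ is an average of $m$ i.i.d. terms with second moments at most $C$. Negating $U_i^0$ and all the signs of neuron $i$ preserves their joint law and the product $s_{li}U_i^*\dot z_l$. It replaces $I_{li}$ by $1-I_{li}$ almost surely, because $z_l\ne0$. Therefore

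$$\mathbb E[s_{li}I_{li}U_i^*\dot z_l]=\tfrac12\mathbb E[s_{li}U_i^*\dot z_l]=c^*\mu^\top\dot z_l.$$

Multiplying by $y$ and averaging over $l$ gives $c^*h'(q^*)$. This proves (13).

Next, let $\bar\chi\in[0,1]$ be any function of the type. Given the initialization and the skeleton, the probability that $I_{li}(\theta^*)=1$ is within $P\kappa_i$ of

$$\Phi\Big(\frac{(g_i+u_i^*)\vartheta_l(q^*)}{\sigma\sqrt{rP}}\Big),$$

where $\Phi$ is the standard normal distribution function. Negating the skeleton preserves its law, the type, and $y\bar o_l$, and it negates $\vartheta_l$. Since $\Phi(x)+\Phi(-x)=1$,

$$\big|\mathbb E_X[\bar\chi\,y\bar o_l\,(I_{li}-\tfrac12)]\big|\le P\kappa_i.$$

The tokens are in uniformly random order, so $\mathbb E_X[y\bar o_l\mid\text{type}]=h(q^*)$ for each $l$. Multiplying by $s_{li}$ and averaging over $l$ gives

$$\big|\mathbb E_X\big[\bar\chi\big(yD_i^u(\theta^*)-\tfrac12h(q^*)\bar s_i\big)\big]\big|\le P\kappa_i.\tag{14}$$

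**Step 4: the error recursion.** For each type, let $\bar\chi$ be the average of the flow's selection $\chi(t)$ over $[\eta b,\eta(b+1)]$. The flow moves by $O(\eta)$ during this interval. So (2) gives

$$\theta_{b+1}^*-\theta_b^*=\eta\,\mathbb E_\nu[\bar\chi D^*]+O(\eta^2).$$

For the selection $\chi\in\mathsf S(yf)$ used by SGD, averaging (6) over the same interval gives

$$(\chi-\bar\chi)(yf-\Gamma^*)\le C\eta.\tag{15}$$

Expanding the square,

$$\mathbb E\big[\|e_{b+1}\|^2\mid\text{past}\big]\le\|e\|^2+2\eta\,\mathbb E_X\langle\chi yD-\bar\chi D^*,e\rangle+C\eta^2.$$

Split the inner product as

$$\chi y\langle D-D(\theta^*),e\rangle+(\chi-\bar\chi)\,y\langle D(\theta^*),e\rangle+\bar\chi\langle yD(\theta^*)-D^*,e\rangle.$$

We bound the three terms in $\mathbb E_X$.

- By (10), and (11) with $\tilde\theta=\theta$, the first is at most $C(\|e\|^2+\iota^{1/3}+\kappa)$.
- In the second, replace $y\langle D(\theta^*),e\rangle$ by $yf-\Gamma^*$, using (9) and (12). By (15), this term is at most $C(\eta+\iota^{1/2}+\|e\|^2+\kappa^2)+\mathbb E_X|yF(\theta^*)-\Gamma^*|$.
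- By (14) and Young's inequality, the third is at most $\|e\|^2+C\kappa^2+\mathbb E_X(yD^q(\theta^*)-c^*h'(q^*))^2$.

The event $\Omega$ depends only on the initialization. Multiply by $\mathbb 1_\Omega$, take expectations, and use (13) together with $\mathbb E\kappa\le M^{-1/2}$. The quantity $\mathcal E_b=\mathbb E[\mathbb 1_\Omega\|e_b\|^2]$ then satisfies

$$\mathcal E_{b+1}\le(1+C\eta)\mathcal E_b+C\eta\,\iota^{1/3},\qquad\mathcal E_0=0.$$

Since $\eta T=\tau$, we conclude that $\mathcal E_T\le C\iota^{1/3}$. ∎
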